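# On the structure of solid bricks

Claude

*Autonomous unpublished manuscript*

**Abstract** The perfect matching polytope of a matching covered graph is a slice of the nonnegative orthant exactly when all the bricks of the graph are solid. We characterize solid bricks.

We prove that a simple brick is solid if and only if it can be built from a basic graph by gluing planar braces along 4-cycles, deleting edges, and bicontracting vertices of degree two. The basic graphs are the graphs embedded in the projective plane with all faces even, and two exceptional graphs, on 8 and 14 vertices.

As a consequence, for simple bricks with more than eight vertices in which no four vertices separate two edges, the perfect matching polytope is a slice of the orthant if and only if it is box-totally dual integral.

**Keywords** Perfect matching polytope · Solid brick · Pfaffian brace · Box-totally dual integral polyhedron.

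## 1 Introduction

This paper determines the graphs whose perfect matching polytope is cut out of its affine hull by nonnegativity constraints alone.

A connected graph with at least one edge is *matching covered* if each edge lies in a perfect matching. A cut of such a graph is *tight* if it meets each perfect matching once, and *separating* if contracting either shore gives a matching covered graph. The graph is *solid* if every separating cut is tight. A matching covered graph whose tight cuts are all trivial is a *brace* if it is bipartite, and a *brick* otherwise.

De Carvalho, Lucchesi, and Murty showed that a graph is solid if and only if the bricks of its tight cut decomposition are [2]. They also showed that a brick $G$ is solid if and only if its perfect matching polytope $P(G)$ needs no odd set inequality [3]. Grappe, Lacroix, and Pisanu [9] proved that $P(G)$ is a slice of the nonnegative orthant precisely when the matching covered graph $G$ is solid. They further proved that a brick has a box-totally dual integral (box-TDI) perfect matching polytope precisely when it has no two disjoint odd cycles. Their paper closes by asking for a graphic characterization of nonplanar solid graphs, which is also Problem 1.14 of [16].

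The simple planar solid bricks are the odd wheels [4]. Those whose polytope has diameter one are listed in [1]. Bricks with no two disjoint odd cycles are solid, and their structure is given by a theorem of Lovász and Slilaty [11, 20]. However, even cubic solid bricks may have two disjoint odd cycles [6]. Recently, Zhang and Li [21] proved that a simple solid brick on $n$ vertices has at most $2n-2$ edges. They use the theorem of Giannopoulou and Wiederrecht [8] on crosses in braces, as we do.

**Contributions.** We give a construction that produces all simple solid bricks and no other brick (Theorem 10). It is analogous to the description of Pfaffian braces by Robertson, Seymour, and Thomas [19] and McCuaig [18]. The projective plane takes the place of the plane, and two exceptional graphs take the place of the Heawood graph.

For Pfaffian solid bricks, we apply [18, 19] to the bipartite double cover. For the others, we start from the obstructions found in [5]. An alternating forest argument and a polynomial identity, in the spirit of Kuo's condensation [13], then determine the whole graph.

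**Outline.** Section 2 collects the tools. Section 3 states the characterization and proves that the construction yields solid bricks. Sections 4 and 5 prove the converse, for Pfaffian and non-Pfaffian bricks respectively. Section 6 returns to box-total dual integrality.

## 2 Preliminaries

Parallel edges do not affect solidity, so graphs are simple. A vertex set is identified with the subgraph it induces, and $N(X)$ is the set of all vertices having a neighbor in $X$. A graph is *matchable* if it has a perfect matching. A subgraph is *conformal* if deleting its vertices leaves a matchable graph. A *bisubdivision* replaces edges by odd paths.

### 2.1 Superpositions

A *2-matching* is a multiset of edges meeting every vertex exactly twice. Its components are cycles and doubled edges. The *superposition* of two matchings is their union as a multiset. It consists of doubled edges, even cycles, and alternating paths whose ends are the vertices covered only once.

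**Theorem 1 (Edmonds et al. [7])** A graph is a brick if and only if it is 3-connected and deleting any two vertices leaves a matchable graph.

A graph is *Birkhoff–von Neumann* (BvN) if none of its 2-matchings contains an odd cycle.

**Theorem 2 (de Carvalho et al. [3])** A brick is solid if and only if it is BvN.

The next two lemmas are standard in nature.

**Lemma 3** In a brick $G$ on $n$ vertices, $|N(X)|\ge |X|+2$ whenever $1\le |X|\le n-2$.

*Proof* Let $I=X\setminus N(X)$ and $S=N(X)\setminus X$, and suppose $|S|\le |I|+1$. The set $X$ is a union of components of $G-S$, among which are the singletons of $I$. If $|S|\ge2$, Theorem 1 gives $|I|\le |S|-2$. Hence $|S|\le 1$, so $G-S$ is connected and $|X|\ge n-1$. □

The *outer set* of a graph $J$ is the set of vertices $v$ such that $J-v$ is matchable.

**Lemma 4** If $J$ has no 2-matching, then its outer set $Y$ is stable. Moreover, for $v\in Y$, every perfect matching $M$ of $J-v$ matches $N(Y)$ onto $Y-v$.

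*Proof* If $u,u'\in Y$ are adjacent, then $uu'$ and perfect matchings of $J-u$ and $J-u'$ form a 2-matching. The set $Y$ consists of the ends of the even $M$-alternating paths from $v$. A neighbor of such an end either extends the path or lies on it at odd distance from $v$. In both cases its mate is in $Y$. Conversely, the mate of a vertex of $Y-v$ follows a vertex of $Y$ on such a path. □

Let $T$ be a subgraph of a matching covered graph $G$, and let $N$ be a perfect matching of $G-V(T)$. An *ear* is an odd $N$-alternating path with both ends in $T$, and with no inner vertex and no edge in $T$. By superposition, every edge outside $T$ at a vertex of $T$ starts an ear. If two ears meet outside $T$, we get a new ear by following the first until it hits the second, and then following the second along its edge of $N$.

### 2.2 Pfaffian graphs

A graph is *Pfaffian* if its adjacency matrix has a skew-symmetric signing for which all terms of the Pfaffian have the same sign. For a bipartite graph, this amounts to a *Pfaffian signing*: a signing of the biadjacency matrix for which all terms of the determinant have the same sign. In such a signing, the signs on a conformal cycle of length $2k$ have product $(-1)^{k-1}$. In a bipartite matching covered graph, conformal cycles span the cycle space, so Pfaffian signings are unique up to switching signs at vertices.

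A bipartite graph with two classes of size $n\ge3$ is a brace if and only if $|N(X)|\ge|X|+2$ for all $X$ in one class with $1\le|X|\le n-2$; see [15]. A *trisector* of a brace $B$ is a set $X$, with two vertices in each class, such that $B-X$ has at least three components. Let $C_X$ be the 4-cycle on $X$ respecting the classes. For a component $Q$ of $B-X$, let $B_Q=B[Q\cup X]\cup C_X$.

**Theorem 5 (Robertson et al. [19], McCuaig [18])** A Pfaffian brace is planar, is the Heawood graph, or has a trisector. If $X$ is a trisector of a Pfaffian brace $B$, then $B\cup C_X$ and all the graphs $B_Q$ are Pfaffian braces.

A *cross* over a 4-cycle is a pair of disjoint paths that join its opposite vertices and whose union is conformal.

**Theorem 6 (Giannopoulou and Wiederrecht [8], with Little [14])** Let $C$ be a 4-cycle of a brace. The brace is Pfaffian if and only if it has no cross over $C$.

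**Lemma 7** Let $F$ be bipartite with classes of equal size, and let $C$ be a 4-cycle of $F$. Suppose that $|N(X)|\ge|X|+2$ for every nonempty $X$ that avoids $C$ and lies in a single class. Then $F$ is a brace.

*Proof* A set $X$ violating the brace condition meets $C$. Then the vertices of the other class outside $N(X)$ avoid $C$ and violate the hypothesis. □

**Theorem 8 (de Carvalho et al. [5]; see [12, Theorem 3.5 and Lemma 1.18])** Every non-Pfaffian solid graph has a conformal bisubdivision of a graph obtained from $K_{3,3}$ by replacing some vertices, possibly none, by triangles.

### 2.3 An identity

Let $B$ be bipartite with classes $S$ and $Z$, where $|S|=|Z|+2$, and let $a,b,t_1,t_2,t_3\in S$ be distinct. We say that $ab$ *blocks* $t_1t_2t_3$ if, for no $i\ne j$, there are disjoint paths from $a$ to $b$ and from $t_i$ to $t_j$ with conformal union.

Give each edge an indeterminate. Let $p_{uv}$ be the generating polynomial of the perfect matchings of $B-u-v$, writing $i$ for $t_i$ in subscripts.

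A perfect matching of $B-a-b$ defines a *digraph* on $S$, with an arc from $u$ to $v\neq u$ when the mate of $u$ is adjacent to $v$. In it, $p_{ai}\ne0$ if and only if $t_i$ reaches $b$.

**Lemma 9** If $ab$ blocks $t_1t_2t_3$, then
$$p_{ab}\,(p_{a1}p_{23}+p_{a2}p_{13}-p_{a3}p_{12})=2\,p_{a1}p_{a2}p_{b3}.\tag{1}$$
If moreover all $p_{ai}$ and $p_{bi}$ are nonzero, then $B-a-b$ is matchable, and no vertex of the digraph both is reachable from $t_1$, $t_2$ and $t_3$ and reaches $a$ and $b$.

*Proof* In a superposition counted by $p_{uv}p_{u'v'}$, each path joins $\{u,v\}$ to $\{u',v'\}$. Such a superposition is counted $2^c$ times, where $c$ is its number of cycles. As $a$ is never joined to $b$, we get $p_{ab}p_{ij}=p_{ai}p_{bj}+p_{aj}p_{bi}$. Substituting these three identities gives (1).

Under the extra hypothesis, (1) gives $p_{ab}\ne0$. Suppose a vertex as in the statement exists. Its strong component, together with the mates, induces a matching covered graph $X$, whose generating polynomial $\pi$ divides $p_{ab}$. The polynomial $\pi$ is irreducible, since adjacent edges must occur in the same factor. So $\pi$ divides $p_{a1}$, $p_{a2}$ or $p_{b3}$.

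Say it divides $p_{a1}$; the other cases are the same. Then every perfect matching of $B-a-t_1$ contains a perfect matching of $X$. But switching along a path from $t_1$ to $b$ that meets $X$ gives one that does not. □

## 3 Which bricks are solid?

If a graph $G$ and a brace $F$ intersect exactly in a 4-cycle, then $G\cup F$ is a *sum* of $G$ with $F$. To *bicontract* a vertex of degree two with nonadjacent neighbors is to contract its two edges.

The *Murty graph* has eight vertices. It consists of an edge $ab$, a triangle $t_1t_2t_3$, and vertices $q_1,q_2,q_3$, where $q_i$ is adjacent to $a$, $b$ and $t_i$.

The graph $\Omega$ has fourteen vertices. Start with the Möbius ladder that has rim
$$x_1\,y_2'\,y_2\,x_3'\,x_3\,y_1'\,y_1\,x_2'\,x_2\,y_3'\,y_3\,x_1'$$
and rungs $x_iy_i$ and $x_i'y_i'$. Add a vertex $x$ adjacent to $x_1,x_2,x_3$ and a vertex $y$ adjacent to $y_1,y_2,y_3$.

A graph is *basic* if it is the Murty graph, is $\Omega$, or embeds in the projective plane with every face a disc of even length.

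**Theorem 10** A simple brick is solid if and only if it can be obtained from a basic graph by sums with planar braces, edge deletions, and bicontractions.

*Proof of sufficiency* The operations preserve the parity of the order. By Theorem 2, it suffices to show that basic graphs of even order are BvN and that the operations preserve this property. In a graph of even order, a 2-matching with an odd cycle has at least two.

*Projective graphs.* If all faces are even, then odd cycles are noncontractible, so any two of them meet.

*The Murty graph.* By counting degrees at the $q_i$, a 2-matching uses exactly two edges, with multiplicity, among $ab$ and the triangle. Two odd cycles would use $ab$ and some $t_it_j$. The second cycle continues through $q_i$ to $a$ or $b$, so the two meet.

*The graph $\Omega$.* Both $\Omega-x$ and $\Omega-y$ embed in the projective plane with faces of length 4 and 6. So two disjoint odd cycles together contain $x$ and $y$. A cycle through both $x$ and $y$ contains both ends of a rung, and every odd cycle of the ladder meets every rung. Hence the two cycles are $C_x\ni x$ and $C_y\ni y$.

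By symmetry, $C_x$ contains $xx_1$ and $xx_2$, and $C_y$ contains $yy_2$. Deleting $x_2x_2'$ and $y_2y_2'$ makes the ladder bipartite, with $x_1,x_2$ in one class and $y_1,y_2$ in the other. So $C_x$ contains $x_2x_2'$. If $C_y$ contains $yy_1$, then it contains $y_2y_2'$, and $C_x$ cannot leave $x_2'$.

Thus $C_y$ contains $yy_3$, and a similar parity argument shows that it contains $y_2x_3'$. The ladder minus $\{x_2,y_2\}$ is bipartite with equal classes. In it, the 2-matching has degree one at $x_1,x_2',x_3',y_3$ and degree two elsewhere. These four vertices lie in one class, which is impossible.

*The operations.* Edge deletions and bicontractions clearly preserve the BvN property, and so does the reverse of a bicontraction.

Consider a 2-matching of a sum $G\cup F$ along $C$, with $F$ planar and hence Pfaffian [10]. Its restriction to $F$ has the same total degree on the two opposite pairs of vertices of $C$, and it has at most two path components. If there are two, each joins adjacent vertices of $C$, by Theorem 6. In every case, the restriction can be replaced by paths and doubled edges of $C$, keeping the degrees on $C$ and the ends and parities of the paths. This gives a 2-matching of $G$ in which every odd cycle survives. □

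For necessity, we may use Pfaffian braces in place of planar ones.

**Lemma 11** A sum with a Pfaffian brace $F$ along $C$ can be carried out by sums with planar braces and edge deletions.

*Proof* The Heawood graph has no 4-cycle, so a nonplanar $F$ has a trisector $X$. A Pfaffian brace contains no $K_{2,3}$, since its three 4-cycles would be conformal and cannot all have sign $-1$. If $C$ met two components of $F-X$, some $F_Q$ would contain $K_{2,3}$. Hence $C$ lies in some $F_Q$. Sum with this $F_Q$ along $C$, then with the other pieces along $C_X$, delete the superfluous edges, and use induction. □

## 4 Pfaffian solid bricks

The *double cover* of $G$ has vertices $v^+,v^-$ for each vertex $v$, and edges $u^+v^-$, $v^+u^-$ for each edge $uv$. Let $\iota$ exchange $v^+$ and $v^-$. A signing $\sigma$ is *skew* if $\sigma\circ\iota=-\sigma$.

**Theorem 12** Every Pfaffian solid brick is obtained from a graph embedded in the projective plane with even faces by sums with Pfaffian braces and edge deletions.

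*Proof* Let $G$ be such a brick, with $h$ perfect matchings. By Lemma 3, its double cover $B$ is a brace. The perfect matchings of $B$ are the 2-matchings of $G$ with oriented cycles. All these cycles are even, so $B$ has $h^2$ perfect matchings. The skew-symmetric matrix showing that $G$ is Pfaffian has determinant $h^2$. Hence it is a skew Pfaffian signing $\sigma$ of $B$.

We prove the conclusion by induction, for every graph $G$ on at least four vertices whose double cover $B$ is a brace with a skew Pfaffian signing $\sigma$. Such a graph has even order, so $B$ is not the Heawood graph.

*Suppose that $B$ is planar.* It is 3-connected, so it has an embedding in the sphere in which $\iota$ is induced by an isometry of order two [17]. This is not a reflection, since $\iota$ fixes no vertex and no edge.

A rotation would fix a face, of length $2k$ with $k$ odd, because $\iota$ exchanges the classes. As $\sigma$ is skew, its product on this face is $(-1)^k$. But this product is $(-1)^{k-1}$ in Kasteleyn's signing [10], hence in $\sigma$. So the isometry is antipodal, and the quotient is the required embedding of $G$.

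*Suppose that $B$ has a trisector $X$.* If $B'\supseteq B$ is an $\iota$-invariant Pfaffian brace on the same vertices, then $\sigma$ extends to a unique Pfaffian signing $\sigma'$ of $B'$. Since $-\sigma'\circ\iota$ is another extension, $\sigma'$ is skew. In particular, no edge $v^+v^-$ can be added in this way. By Theorem 5, $X\cap\iota X=\varnothing$.

We claim that $\iota X$ lies in one component of $B-X$. Suppose not. Each component of $B-\iota X$ is adjacent to all of $\iota X$, so it meets $X$. By symmetry, each component of $B-X$ meets $\iota X$. Some component $Q$ of $B-X$ then contains exactly one vertex of $\iota X$.

For each component $Q'$ of $B-\iota X$, the set $Q\cap Q'$ has at most three neighbors outside it. By the brace condition, it has at most one vertex. So $Q$ is a star with equal classes, that is, an edge. Then the brace $B_Q$ is $K_{3,3}$, which is not Pfaffian. This proves the claim.

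Let $Q_0\supseteq\iota X$ and $Q_1,\dots,Q_r$ be the components of $B-X$. The components $Q_1,\dots,Q_r$ lie in $\iota Q_0$, so $X\cup Q_1\cup\dots\cup Q_r$ projects injectively into $G$. Let $G'$ arise from $G$ by deleting the images of $Q_1,\dots,Q_r$ and adding the image of $C_X$.

Apply Theorem 5 to $X$ and then to $\iota X$. It shows that $B\cup C_X\cup C_{\iota X}$ and the double cover of $G'$ are Pfaffian braces. The first has a skew Pfaffian signing, and the second is a conformal subgraph of it. So induction applies to $G'$. Finally, $G$ is obtained from $G'$ by sums with $B_{Q_1},\dots,B_{Q_r}$ and edge deletions. □

## 5 Non-Pfaffian solid bricks

Throughout this section, $G$ is a non-Pfaffian solid brick. Thus $G$ has no 2-matching with an odd cycle.

### 5.1 Cores

A *core* consists of the following.

- A bipartite graph $R$ with classes $I$ and $W$, in which all vertices of $W$ have degree two. It is formed by two disjoint trees $T_1,T_2$ and three vertices $w_1,w_2,w_3\in W$, each adjacent to both trees.
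- A factor-critical graph $K$, disjoint from $R$, with distinct vertices $k_1,k_2,k_3$ such that $K-k_1-k_2-k_3$ is matchable.
- Three disjoint odd paths from $w_i$ to $k_i$, the *legs*, with no inner vertex in $R\cup K$.

We require the union to be a conformal subgraph of $G$. We also require $H-w$ to be matchable for every $w\in W$, where $H$ is formed by all edges of $G$ between $I$ and $W$. The latter holds when $R$ is a bisubdivision of $K_{2,3}$. An odd cycle divided into three odd arcs by $k_1,k_2,k_3$ can serve as $K$.

A *model* is a conformal bisubdivision $T$ of $K_{3,3}$, together with a perfect matching $N$ of $G-V(T)$. Its classes are $U$ and $W$, its branch vertices are $u_i$ and $w_j$, and $P_{ij}$ is the path from $u_i$ to $w_j$. The *$U$-star* $i$ is the component of $T-\{w_1,w_2,w_3\}$ containing $u_i$. The *$W$-stars* are defined symmetrically. An ear is *essential* if its ends are vertices of $U$ in different $U$-stars, or vertices of $W$ in different $W$-stars.

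Let $h$ be an ear from $u\in U$ in $U$-star $i$ to $w\in W$ in $W$-star $j$. The path from $u$ to $w$ in the tree $\bigcup_lP_{il}\cup\bigcup_kP_{kj}$ meets $P_{ij}$ in an odd path. *Rerouting along $h$* replaces that odd path by $h$, and matches its inner vertices along it. The result is a model. The vertices of $W$ on $h$ lie in its $W$-star $j$, and the vertices of $W$ outside star $j$ stay outside. The branch vertices in $U$ are unchanged if $u\in P_{ij}$; otherwise $u$ replaces $u_i$.

**Lemma 13** Let $e$ and $g$ be disjoint ears of a model, with ends in $U$ and in $W$ respectively. Then they are not both essential. Moreover, if one of them is not essential, then the path joining its ends in their star contains an end of the other.

*Proof* Suppose that $g$ is not essential and that its path $Z$ avoids the ends of $e$. Contracting $Z$ in $T$ gives a bipartite matching covered graph. So $T-V(Z)-u$ is matchable for each end $u$ of $e$. These two matchings, $e$, and the odd cycle $Z\cup g$ extend by $N$ to a 2-matching of $G$, a contradiction. The same holds with $e$ and $g$ exchanged.

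Suppose that both are essential, with ends in the stars numbered 1 and 2. It suffices to join the ends of $e$, and those of $g$, by disjoint paths with conformal union in $T$. Call an end of $e$ *cut off* if an end of $g$ lies between it and its branch vertex. If neither or both are cut off, route one path through $w_3$ and the other through $u_3$. If exactly one is, say on $P_{11}$, route the paths along $P_{21}$ and $P_{12}$, and match $P_{33}$. □

**Lemma 14** The graph $G$ has a core.

*Proof* Apply Theorem 8. Suppose that two vertices of $K_{3,3}$ are replaced by triangles. If they lie in different classes, the two triangles and the remaining 4-cycle give a 2-matching. If they lie in one class, use the first triangle, and an odd cycle through one edge of the second triangle and the third vertex of that class. Further triangles can imitate single vertices. So at most one triangle occurs, and one triangle gives a core. We may therefore assume that $G$ has a model.

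*Step 1: there is a core, or a model with an essential ear.*

Choose a model $(T,N)$ and a perfect matching $M$ of $G$ minus two branch vertices of one class, with $|E(T)\cup N\cup M|$ minimum. Say the class is $U$. Regard the ears in the superposition of $M$ and $N$ as single edges. Let $S_j$ be $W$-star $j$ together with those ears that have both ends in it.

Every vertex of $W$ in $S_j$ belongs to the outer set $O_j$ of $S_j$. By the Gallai–Edmonds theorem [15], $O_j$ has $|S_j\setminus O_j|+1$ odd components. But $M$ yields a matching on the three stars that misses only one vertex. So some ear $f$ joins two outer sets, say $p_1\in O_1$ to $p_2\in O_2$.

We may take $M$ to consist of $f$, perfect matchings of $S_1-p_1$ and $S_2-p_2$, and edges of $T$ and $N$. If $p_j\in W$, we use no ear in $S_j$. No remaining ear inside a star joins $U$ to $W$, since rerouting along it would drop an edge from $E(T)\cup N\cup M$.

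Suppose that $p_1\in W$ and $p_2\in U\cap P_{i2}$, and reroute along $f$. Keep the matching of $S_2-p_2$. Inside the new model, match the old $W$-star 3 together with $u_i$, and the new $W$-star 1 together with some $u_k$, $k\ne i$. This matching misses two branch vertices, and the edge of $P_{i1}$ at $u_i$ has been dropped. This contradicts minimality.

So either $f$ is essential, or $p_1,p_2\in U$ lie in one $U$-star, say on $P_{31}$ and $P_{32}$. Assume the latter. The part of $P_{3j}$ strictly between $u_3$ and $p_j$ has an excess vertex of $W$. So an ear $g_j$ of $M$ joins one of its vertices $q_j\in W$ to a vertex $r_j\in W$ of $W$-star $j$. By Lemma 13, $r_j$ is outside that part.

Let $K$ be the cycle formed by $f$ and $U$-star 3. The vertices $q_1,q_2,u_3$ divide it into odd arcs. Take $P_{33}$, $g_1$ and $g_2$ as legs, prolonging $g_j$ to $w_j$ if $r_j\in P_{3j}$. With $R$ equal to $T$ minus $U$-star 3, this is a core.

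*Step 2: an essential ear yields a core.*

Choose a model with a shortest essential ear $g$. Say its ends are $p,q\in W$, in $W$-stars 1 and 2. Superposing $N$ with a perfect matching of $G-w_1-w_2$ gives, by counting, an ear $e$ with both ends in $U$.

Suppose that $e$ meets $g$, first at $z$. Following $e$ to $z$ and then $g$ gives an ear from $U$ to an end of $g$. After rerouting along it, the rest of $g$ is a shorter essential ear. So $e$ and $g$ are disjoint.

By Lemma 13, the ends of $e$ lie in one $U$-star $i$, and the path $Z$ between them contains an end of $g$, say $q$. Let $k_2$ be the end of $e$ between $q$ and $w_2$. Let $k_3$ be the vertex of $Z$ nearest to $u_i$. Let $R$ be $T$ minus $U$-star $i$, with legs from $k_2$ to $w_2$ and from $k_3$ to $w_3$ through this star.

- If $p\notin Z$, take $K=Z\cup e$ and $k_1=q$. The remaining leg is $g$, prolonged to $w_1$ if $p\in P_{i1}$.
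- If $p\in Z$, take $K=Z\cup e\cup g$. Let $k_1$ be the other end of $e$, with its leg along $P_{i1}$.

Both choices give a core. □

### 5.2 A partition of the graph

Given $W$ and a disjoint vertex set $L$, a *spoke* is an edge between them. Its end in $W$ is its *foot*, and its end in $L$ is a *port*. Three spokes $s_1,s_2,s_3$ form a *triple* if their ports $\ell_1,\ell_2,\ell_3$ are distinct and $L-\ell_1-\ell_2-\ell_3$ is matchable.

Let $s$ be a spoke whose port $k$ is in the outer set of $L$. Superposing perfect matchings of $L-k$ and $L-\ell_1-\ell_2-\ell_3$ gives an even path, possibly trivial, from $k$ to some $\ell_i$. It also gives an odd path between the other two ports. We fix one such superposition and call $i$ the *color* of $s$. Replacing $s_i$ by $s$ gives a triple.

**Lemma 15** Let $H$ be a bipartite subgraph of $G-L$ with classes $I$ and $W$, where $|W|=|I|+1$. Let $s_1,s_2,s_3$ be a triple and $s$ a spoke of color 1, all with ports in the outer set of $L$. Let $a,b\in I$ be the ends of an ear of $H\cup L$. Form $B$ from $H$ by adding vertices $t_i$ adjacent to the foot of $s_i$, with $t_1$ also adjacent to the foot of $s$. Then $ab$ blocks $t_1t_2t_3$ in $B$.

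*Proof* Take two paths showing otherwise, and double a perfect matching of the rest of $B$. We replace $t_1,t_2,t_3$ by a superposition in $L$. If $t_1$ is an inner vertex of a path, use the superposition that defines the color of $s$. Otherwise, the spokes in use form a triple, and one of them is doubled. Superpose the matching of this triple with a perfect matching of $L$ minus the port of the doubled spoke. In both cases, adding the ear gives a 2-matching of $G$ with an odd cycle through $a$ and $b$. □

**Theorem 16** The vertex set of $G$ has a partition $(I,W,L)$ with $|W|=|I|+1$ and the following properties, where $H$ is formed by the edges between $I$ and $W$.

1. The set $W$ is stable, $I$ spans exactly one edge $ab$, and no edge joins $I$ to $L$.
2. The graph $H-w$ is matchable for each $w\in W$, the graph $L-k$ is matchable for each port $k$, and $L$ has a 2-matching.
3. Some triple has distinct feet $w_1,w_2,w_3$ such that $H-a-w_i-w_j$ and $H-b-w_i-w_j$ are matchable for all $i\neq j$.

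*Proof* Take a core with $|I|$ maximum, and fix a perfect matching of the set $O$ of vertices outside it. Let $L'$ consist of $K$ and the inner vertices of the legs. The first edges of the legs form a triple for $L'$, and $L'$ has a 2-matching.

Call an inner vertex of leg $i$ *even* if its distance from $w_i$ is even. All other vertices of $L'$ are in its outer set. Note also that deleting from $T_i$ a vertex of $I$, or a path with both ends in $I$, leaves a matchable graph.

*Ears from $I$.* Consider an ear from $u\in I$, say with $u\in T_1$, to a vertex $z\notin I$.

- If $z\in W$, the inner vertices of the ear can be added to $T_1$. So there are none.
- If $z$ is an even vertex of leg $i$, add the inner vertices of the ear to $T_1$. Add the part of the leg from $w_i$ up to, but excluding, $z$ to $T_2$, and let $z$ replace $w_i$. This enlarges $I$.
- Otherwise, $L'$ has a superposition with an even path from $z$ to the port of some leg $i$, and an odd path between the other two ports. Close the first path through the ear, $T_1$ and $w_i$, and the second through $T_2$. This gives a 2-matching with an odd cycle.

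In the first two cases, $H$ gains an odd path from $I$ to $W$, so the graphs $H-w$ stay matchable. Hence every ear from $I$ is an edge of $H$ or has both ends in $I$. Call the latter *$I$-ears*.

An $I$-ear exists because $G-w_1-w_2$ is matchable. The core minus $T_1$ has a 2-matching with an odd cycle through $w_1$, $w_2$, $T_2$ and $L'$. So no $I$-ear has both ends in $T_1$, and likewise in $T_2$.

*Ears from $W$.* Suppose that an ear joins $w\in W$ to a vertex of $W$, or to an even vertex of a leg. By superposition in $H$ and that leg, it closes into an odd cycle, which extends to a 2-matching of $G$ by means of a 2-matching of $K$. So every ear from $W$ is an edge of $H$ or ends in the outer set of $L'$. An ear of the second kind meets no $I$-ear, for otherwise we would get an ear from $I$ already excluded.

*All $I$-ears have the same ends.* Suppose that two of them have ends $a,a'\in T_1$ and $b,b'\in T_2$ respectively, with $a\ne a'$.

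Consider a graph $B$ as in Lemma 15. Either $s=s_1$, or $s$ is the first edge of an ear from a vertex $w\in W\setminus\{w_1,w_2,w_3\}$ to $L'$. In the latter case we add the inner vertices of that ear to $L'$, and number the legs so that $s$ has color 1. Identity (1) holds both for $ab$ and for $a'b'$.

Impose that, at each vertex of $W$, the indeterminates of the edges of $H$ sum to zero. The resulting ring is still a polynomial ring over $\mathbb Z$. The rows of the biadjacency matrix of $H$, indexed by $I$, now sum to zero.

Permanents and determinants agree modulo 2. Hence each $p_{ij}$ is divisible by 2, and the residue $\gamma_i$ of $p_{ui}$ modulo 2 does not depend on $u\in I$. Moreover $\gamma_i\ne0$: evaluate with weights $\pm1$ on $R$, weight 1 on the edges $t_iw_i$, and 0 elsewhere. Dividing (1) by 2 gives
$$p_{ab}\,\bigl(\gamma_1\tfrac{p_{23}}2+\gamma_2\tfrac{p_{13}}2+\gamma_3\tfrac{p_{12}}2\bigr)\equiv\gamma_1\gamma_2\gamma_3\pmod 2 .$$
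The same holds for $a'b'$, so $p_{ab}\equiv p_{a'b'}\pmod 2$.

Let $\Phi$ be a spanning forest of $H-\{w_1,w_2,w_3\}$ or of $H-\{w,w_2,w_3\}$, in which all vertices of $W$ have degree two. It has two components. Evaluate with weights $\pm1$ on $\Phi$, weight 1 on the three edges joining $t_1,t_2,t_3$ to the deleted vertices, and 0 elsewhere. We obtain:
$$\Phi\text{ separates }a\text{ from }b\iff\Phi\text{ separates }a'\text{ from }b'.\tag{2}$$

Root $T_1$ at $a$ and $T_2$ at $b$, and match every other vertex of $I$ with its parent. In the resulting digraph, let $Z$ be the set of vertices reachable from $a'$. To *rehang* along a directed path is to give the mate of each of its vertices, except the last, the next vertex of the path as its new parent.

If $Z$ meets $T_2$, rehang along a shortest path from $a'$ to $T_2$. The new forest separates $a$ from $b$ but not $a'$ from $b'$, contrary to (2). So $Z\subseteq T_1$.

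The mates of $Z-a$ have all their $H$-neighbors in $Z$. By Lemma 3, the mate $w$ of some $z\in Z-a$ starts an ear to $L'$. Rehang along a path from $a'$ to $z$, and delete $w$. This splits $T_1$ into a tree containing $a$ and a tree containing $a'$. Adding $w_1$ joins exactly one of them to $T_2$, again contrary to (2).

*The only $I$-ear is the edge $ab$.* The graph $J=O+a$ has no 2-matching, since one would extend to $G$ with an odd cycle through $T_2$. Let $Y$ be its outer set, which is stable. An edge from $Y-a$ to the core completes an ear from $a$, so it ends at $b$. By Lemma 4, $Y-a$ has at most $|Y-a|+1$ neighbors in $G$. So $Y=\{a\}$ by Lemma 3, and $a$ has no neighbor in $O$.

All three statements now hold with $L=L'\cup O$. □

### 5.3 Three lines

Fix a partition as in Theorem 16. A pair of distinct vertices $w,w'\in W$ is *free* if $H-a-w-w'$ and $H-b-w-w'$ are both matchable. A *base* is a triple whose feet are distinct and pairwise free. A base exists. We shall use three facts.

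**(A)** *If $w,w'$ is a free pair, then $L+w+w'$ has no 2-matching.* Indeed, the two matchings and the edge $ab$ give a 2-matching of the rest of $G$ with an odd cycle.

**(B)** *The set $L$ cannot be covered by disjoint cycles, doubled edges, and one path between two ports, if one of the cycles is odd.* Indeed, perfect matchings of $H-w$ and $H-w'$, where $w,w'$ are the corresponding feet, would complete the cover to a 2-matching of $G$.

**(C)** *For every port $k$ and every $v\in L-k$, there is a third vertex $k'$, which is a port, such that $L-k-v-k'$ is matchable.* Indeed, a perfect matching of $G-k-v$ has one or three spokes. If it has three, superpose its restriction to $L$ with a perfect matching of $L-k$, and switch along the path that avoids $v$.

Let $\mu$ be the matroid on $W$ whose bases are the 3-sets whose deletion makes $H-a-b$ matchable. It is the dual of a transversal matroid. It is simple, by Hall's theorem and Lemma 3.

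**Lemma 17** For every base, with feet $w_1,w_2,w_3$, the graph $H-\{a,b,w_1,w_2,w_3\}$ is a disjoint union of matchable, possibly empty, graphs $Q_{12},Q_{13},Q_{23}$ with the following properties. Here $\{i,j,k\}=\{1,2,3\}$ and $\Lambda_{ij}=\{w_i,w_j\}\cup(W\cap Q_{ij})$.

1. The vertex $w_k$ has no neighbor in $Q_{ij}$, and no spoke of color $k$ has its foot in $Q_{ij}$.
2. The feet form a basis of $\mu$, and $\Lambda_{ij}$ is the line spanned by $w_i$ and $w_j$.
3. Any two vertices of $\Lambda_{ij}$ form a free pair.

*Proof* Add pendant vertices $t_i$ at $w_i$. By Lemmas 15 and 9, there is a perfect matching missing exactly $a$ and $b$. In its digraph, label each vertex of $I$ with the set of indices $i$ such that $t_i$ reaches it. Each $t_i$ reaches both $a$ and $b$.

Suppose that a spoke of color $k$ has its foot at the mate of a vertex $u$ whose label contains $i$ and $j$. Joining this foot to $t_k$ adds an arc from $u$ to $t_k$. Then $t_k$ contradicts Lemmas 15 and 9.

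Let $X$ be the set of vertices with label $\{1,2,3\}$ that do not reach $b$. It contains $a$ and is closed under taking successors. The mates of $X-a$ have no spokes, so all their neighbors lie in $X$. By Lemma 3, $X=\{a\}$. By symmetry and Lemma 9, only $a$ and $b$ have label $\{1,2,3\}$.

The vertices whose label is contained in $\{i\}$ have all their neighbors among their mates and $w_i$. By Lemma 3, there are none. Let $Q_{ij}$ consist of the vertices with label $\{i,j\}$ and their mates. Labels can only grow along arcs, which gives the decomposition and Statement 1.

A vertex of $W$ other than the feet can replace $w_k$ in the basis $\{w_1,w_2,w_3\}$ exactly when $t_k$ reaches its mate. This gives Statement 2.

By Hall's theorem and Lemma 3, $Q_{ij}+w_i+w_j$ minus any two vertices of $\Lambda_{ij}$ is matchable. Since $t_k$ reaches $a$ and $b$ outside $Q_{ij}$, Statement 3 follows. □

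Call a pair *special* if it equals $N_H(a)$ or $N_H(b)$. Its two vertices are also called *special*, and they are *partners*.

**Lemma 18** Every pair that is not free is special. Every triple is a base or has two feet forming a special pair. A vertex of $W$ with two spokes is special.

*Proof* Suppose that $H-b-w-w'$ is not matchable. By Hall's theorem and Statement 2 of Theorem 16, some $X\subseteq I-b$ has $|N_H(X)|=|X|+1$ and $w,w'\in N_H(X)$. No pair in $N_H(X)$ is free. But each vertex of $I-a-b$ has three neighbors on one line $\Lambda_{ij}$. So $X=\{a\}$.

Suppose that a triple has feet $w,w,w'$ with $w'\ne w$. Superpose its matching with a perfect matching of $L$ minus the third port. This gives a 2-matching of $L+w+w'$, so $\{w,w'\}$ is special by (A).

Suppose that the feet are $w,w,w$. Some foot $w'$ of a base is neither $w$ nor a partner of $w$. Exchanging its spoke into the triple contradicts the previous case.

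Finally, by (C), two spokes with the same foot lie in a triple. □

### 5.4 The two exceptional structures

A *Murty partition* of $G$ is a partition $(S,Z)$ of its vertex set such that $Z$ is stable, $|S|=|Z|+2$, and the edges inside $S$ form a triangle and one edge disjoint from it.

An *$\Omega$-partition* consists of eight vertices $x,y,x_i,y_i$ and a partition of the other vertices into nonempty sets $V_{12},V_{23},V_{31}$, such that:

- $N(x)=\{x_1,x_2,x_3\}$ and $N(y)=\{y_1,y_2,y_3\}$;
- every edge avoiding $x$ and $y$ lies in some $G_{ij}=G[V_{ij}\cup\{x_i,y_i,x_j,y_j\}]$;
- $G_{ij}$ is bipartite with classes of equal size, one containing $x_i,y_j$ and the other $x_j,y_i$.

**Theorem 19** The graph $G$ has a Murty partition or an $\Omega$-partition.

*Proof* If $|L|=3$, then $L$ is a triangle and $(I\cup L,W)$ is a Murty partition. Fix a base with feet $w_i$ and ports $\ell_i$. We distinguish cases by the number of nonempty graphs $Q_{ij}$.

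**Case 1: at most one is nonempty.** Say $Q_{13}=Q_{23}=\varnothing$. Then $abw_3$ is a triangle and every special pair contains $w_3$. So $w_1$ and $w_2$ are not special, and each has one spoke.

The outer set $Z$ of $G-\{a,b,w_3\}$ is stable, by Lemma 4, and it contains $\Lambda_{12}$. For $i=1,2$, the outer set $Y_i$ of $L+w_3-\ell_i$ is stable, by (A), and it contains $w_3$.

Let $v\in L-\ell_i$, and take $k'$ from (C) with $k=\ell_i$. If $k'$ is adjacent to $w_3$, then $v\in Y_i$. Otherwise $k'$ is adjacent to $\Lambda_{12}-w_i$, and $v\in Z$. So two stable sets cover the matchable graph $L-\ell_i$, and therefore split it into equal halves. Also $\ell_i\notin Z$, as $\ell_i$ is adjacent to $w_i\in Z$.

Hence every edge inside $L\setminus Z$ contains both $\ell_1$ and $\ell_2$, and $w_3$ has no neighbor in $L\setminus Z$. The edge $\ell_1\ell_2$ exists because $L$ is not bipartite. Thus $Z$ and its complement form a Murty partition, with triangle $abw_3$ and edge $\ell_1\ell_2$.

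**Case 2: all three are nonempty.** Suppose that a spoke has its foot $w$ in $Q_{12}$. By Lemma 17, we may assume that it has color 1, so some triple has feet $w,w_2,w_3$. The three lines spanned by these feet miss $W\cap Q_{13}$. By Lemma 17, this triple is not a base. So $\{w,w_3\}$ is special, say equal to $N_H(a)$.

Then $a$ has no neighbor in $Q_{13}$ or $Q_{23}$, and by Lemma 3 both contain feet of spokes. The same argument gives two more special pairs, which is impossible.

So no $Q_{ij}$ contains a foot. By Lemma 3, both $a$ and $b$ have neighbors in each $Q_{ij}$. Hence there is no special pair, and the only ports are $\ell_1,\ell_2,\ell_3$.

By (A), the outer sets of the three graphs $L-\ell_i-\ell_j$ are stable. By (C), every vertex of $L-\ell_1-\ell_2-\ell_3$ lies in two of them. So this matchable graph has no edge, and $|L|=3$.

**Case 3: exactly two are nonempty.** Say $Q_{12}=\varnothing$. Call the vertices of $\Lambda_{13}-w_3$ *left*, and those of $\Lambda_{23}-w_3$ *right*. Spokes and ports are left or right according to their feet.

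Every special pair has a left and a right vertex. So $w_3$ has a single spoke; denote its port by $x$. Both lines have at least three points, and the lines of any base cover $W$. Hence the feet of every base are $w_3$, a left vertex, and a right vertex. By Lemma 18:

**(D)** *Every triple has a left foot and a right foot. If $w_3$ is not a foot, then two of the feet form a special pair.*

By (C) and (D), at most one port is adjacent to nonspecial left vertices. Suppose that $N_H(a)$ is special, with left vertex $w$. The other left vertices are as numerous as $I\cap Q_{13}$, and their $H$-neighbors lie in $(I\cap Q_{13})+b$. By Lemma 3, they are adjacent to a port, and to two ports if they are not adjacent to $b$. The same holds on the right. Therefore:

**(E)** *If $N_H(a)$ and $N_H(b)$ are both special, they are disjoint. For each special vertex, some other vertex on its side has a spoke.*

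If both are special, any three of the four special vertices form a basis of $\mu$. This gives:

**(F)** *No superposition covers $L$ with exactly two paths as follows: an even path from a port of $w\in N_H(a)$ to a port of $w'\in N_H(b)$, and a path between ports of the other two special vertices.*

Indeed, the first path closes into an odd cycle through $w,a,b,w'$. The second closes by a superposition in $H-\{a,b,w,w'\}$.

*Step 1: $L-x$ is bipartite.* Add to $L-x$ a new vertex $\rho$ adjacent to all its right ports, and suppose that the resulting graph has a 2-matching. If its only odd cycle passes through $\rho$, we get a triple whose feet are $w_3$ and two right vertices, contrary to (D).

So some odd cycle avoids $\rho$. Replace the edges at $\rho$ by right spokes, with feet $w$ and $w'$. Add $ab$, the doubled edge $xw_3$, and perfect matchings of $H-a-w_3-w$ and $H-b-w_3-w'$. This is a 2-matching of $G$ with an odd cycle, a contradiction.

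Let $L_1$ be the set of vertices $v$ such that $L-x-v-k$ is matchable for some right port $k\ne x$. By Lemma 4, $L_1$ is stable and contains no right port. Define $L_2$ symmetrically. By (C), these two sets cover the matchable graph $L-x$. So they are its color classes. Apart from $x$, left ports lie in $L_1$ and right ports in $L_2$.

*Step 2: $x$ has only one spoke.* Suppose that $x$ has a left spoke, with foot $w$. By (D), $\{w,w_2\}$ is special, say equal to $N_H(a)$. By (E), some right spoke has a foot $w'\ne w_2$; let $k'$ be its port.

Superpose perfect matchings of $L-k'$ and $L-\ell_1-\ell_2-x$. By Step 1, the even path from $k'$ ends at $x$ or at $\ell_2$. So some triple has feet $w',w_1,w_2$ or $w,w_1,w'$. By (D) and (E), $\{w_1,w'\}=N_H(b)$. The superposition now contradicts (F). Right spokes are symmetric.

Fix a perfect matching $N$ of $L-x$. Orient its edges from $L_2$ to $L_1$, and the other edges of $L-x$ from $L_1$ to $L_2$. Since $L$ has a 2-matching, some directed path $\Pi$ leads from a neighbor of $x$ in $L_2$ to a neighbor of $x$ in $L_1$.

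*Step 3: if a left vertex $w$ and a right vertex $w'$ both have spokes and are not partners, then some base has feet $w,w',w_3$.* Let $k$ and $k'$ be ports of $w$ and $w'$. It suffices to show that $k'$ reaches $k$. Suppose not, and let $X$ be the set of vertices that reach $k$. It is a union of edges of $N$, and no arc enters it.

By (C), there are a directed path $P$ from a right port to $k$, and a directed path $P'$ from $k'$ to a left port. The first lies in $X$ and the second outside $X$.

Since $L-k$ is matchable, a directed path in $X$ leads from a neighbor of $x$ in $L_2$ to $k$. Switching along it and along $P'$ gives a triple. By (D), the left port of $P'$ is adjacent to a partner of $w'$. Symmetrically, the right port of $P$ is adjacent to a partner of $w$. So $P$ and $P'$ join ports of the two different special pairs.

Superpose $N\triangle\Pi$ with $N\triangle P\triangle P'$, and add the two edges from $x$ to the ends of $\Pi$. By (B), $\Pi$ meets both $P$ and $P'$. So $\Pi$ starts in $X$ and leaves it by a single edge $e$.

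Inside $X$, the superposition pairs up $x$, $e$ and the two ends of $P$. If it paired $x$ with $e$, then undoing the switch along $P'$ would contradict (B). So it pairs $x$ with an end of $P$. In the same way, outside $X$ it pairs $x$ with an end of $P'$. The resulting path through $x$ is even, contrary to (F).

*Step 4: $x$ has exactly one neighbor in each of $L_1$ and $L_2$.* For $Z\subseteq L_2\setminus N(x)$, let $\Gamma(Z)=N(Z+x)\cap L_1$. The matching $N\triangle\Pi$ and the end of $\Pi$ show that $|\Gamma(Z)|\ge|Z|+1$. Call $Z$ *critical* if equality holds. By submodularity, critical sets are closed under intersection.

For a base with left foot $w$ and ports $k,k',x$, let $Y$ be the outer set of $L-k-k'$. It contains $x$. By (A) and Lemma 4, $Y\cap L_2$ is critical. By (D), every spoke from $Y\cap L_2$ ends at a partner of $w$.

If $w_1$ is not special, this gives a critical set without ports. If $w_1$ is special, then (E) and Step 3 give a base with another left foot, and the intersection of the two critical sets has no ports. A critical set $Z$ without ports has at most $|Z|+1$ neighbors in $G$, so it is empty by Lemma 3. Hence $x$ has a single neighbor $x_1\in L_1$. Symmetrically, it has a single neighbor $x_2\in L_2$.

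*Step 5: the remaining ports.* Let $L_0=L-\{x,x_1,x_2\}$, which we may assume to be nonempty. It has the perfect matching $N\triangle\Pi$, and it contains a port by Lemma 3. Call a left port $k$ and a right port $k'$ in $L_0$ *linked* if $L_0-k-k'$ is matchable. By (C), with $v=x_1$ or $v=x_2$, every port in $L_0$ is linked to another.

Let $w$ and $w'$ be feet of spokes at linked ports. Then $L_0+w+w'$ is matchable. If $w$ and $w'$ were not partners, then $L-x+w+w'$ would be matchable by Step 3. The superposition, closed through $x$, would contradict (A). So they are partners.

Now orient $L_0$ with respect to $N\triangle\Pi$. Linked ports are those joined by a directed path from the right port to the left one. Since $L-x$ is matchable, there is also a directed path from $x_1$ to $x_2$. By (B), it meets every directed path between linked ports. So, given two such paths, the start of one reaches the end of the other. By (E), all spokes from $L_0$ end in a single special pair, say $N_H(a)=\{y_1,y_2\}$ with $y_1$ left.

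Set $y=a$, $y_3=b$, $x_3=w_3$, and
$$V_{12}=L_0,\qquad V_{31}=(Q_{13}+w_1)-y_1,\qquad V_{23}=(Q_{23}+w_2)-y_2 .$$
This is an $\Omega$-partition. □

### 5.5 From partitions to sums

**Lemma 20** If $G$ has a Murty partition, then it is obtained from the Murty graph by sums with Pfaffian braces, edge deletions, and bicontractions.

*Proof* Let $ab$ and $t_1t_2t_3$ be the edge and the triangle in $S$. If $t_i$ has a single neighbor in $Z$, call it $q_i$. Otherwise, add a path $t_iq_it_i'$ and move the edges between $t_i$ and $Z$ to $t_i'$. The resulting graph $G^*$ is BvN and bicontracts to $G$.

Let $B$ be $G^*$ without $ab$ and the edges of the triangle. Then $ab$ blocks $t_1t_2t_3$ in $B$, and all $p_{ai}$ and $p_{bi}$ are nonzero by Theorem 1. Label the vertices of the digraph as in Lemma 17.

By Lemma 3, applied to the mates of the vertices that do not reach $a$, the only such vertex is $b$. The symmetric statement also holds. So, by Lemma 9, only $a$ and $b$ have label $\{1,2,3\}$.

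Let $X$ be the set of vertices other than $t_i$ whose label is contained in $\{i\}$. All neighbors of $X$ are among its mates and $q_i$. Lemma 3 gives $X\subseteq\{t_i'\}$. As $t_i'$ has two neighbors in $Z$, the set $X$ is empty.

We thus get graphs $Q_{ij}$ as in Lemma 17, attached only at $a,q_i,b,q_j$. Adding the 4-cycle $aq_ibq_j$ to a nonempty $Q_{ij}$ and its attachments gives a brace, by Lemmas 3 and 7. A cross over this cycle would extend, through $ab$ and $t_it_j$, to a 2-matching of $G^*$ with odd cycles. So the brace is Pfaffian by Theorem 6. Hence $G^*$ is a spanning subgraph of the sum of the Murty graph with these braces. □

**Lemma 21** If $G$ has an $\Omega$-partition, then it is obtained from $\Omega$ by sums with Pfaffian braces, edge deletions, and bicontractions.

*Proof* Let $j=i+1$ modulo 3. By Lemma 3, each of $x_i,y_i,x_j,y_j$ has a neighbor in $V_{ij}$. By Lemma 3 and Hall's theorem, both $V_{ij}$ and $V_{ij}+x_j+y_j$ are matchable.

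Start from $G_{ij}$ without the edge $x_jy_j$. If $x_j$ has a single neighbor in this graph, delete $x_j$ and call that neighbor $x_j'$. Otherwise, rename $x_j$ as $x_j''$ and join it to a new vertex $x_j'$. Treat $y_j$ in the same way, and add the 4-cycle $x_iy_ix_j'y_j'$. By Lemmas 3 and 7, the resulting graph $F_{ij}$ is a brace.

A cross over this cycle gives disjoint odd paths from $x_i$ to $x_j$ and from $y_i$ to $y_j$, with conformal union in $G_{ij}$. They close into odd cycles through $x$ and $y$, and the rest of $G$ is matchable. So there is no cross, and $F_{ij}$ is Pfaffian.

Sum $\Omega$ with the three braces $F_{ij}$. Delete the edges of the three 4-cycles that do not come from $G$, and bicontract the new vertices $x_j'$ and $y_j'$. The result is $G$. □

*Proof of necessity in Theorem 10* A Pfaffian solid brick is covered by Theorem 12. A non-Pfaffian one is covered by Theorem 19 and Lemmas 20 and 21. In both cases, Lemma 11 replaces Pfaffian braces by planar ones. □

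## 6 Box-total dual integrality

By [2] and [9, Theorem 11], Theorem 10 has the following polyhedral form.

**Corollary 22** The perfect matching polytope of a matching covered graph is a slice of the nonnegative orthant if and only if the underlying simple graph of each of its bricks is obtained as in Theorem 10.

Under a connectivity assumption, this property coincides with box-total dual integrality.

**Corollary 23** Let $G$ be a simple brick on more than eight vertices. Suppose that deleting at most four vertices always leaves at most one component containing an edge. Then the following statements are equivalent:

1. $G$ is solid;
2. $G$ embeds in the projective plane with all faces even;
3. $P(G)$ is box-TDI.

*Proof* By [9, Theorem 17], Statement 3 says that $G$ has no two disjoint odd cycles. So 2 implies 3, and 3 implies 1.

Let $G$ be solid. In an $\Omega$-partition, $\{x_1,y_1,x_2,y_2\}$ separates an edge of $V_{12}$ from $xx_3$. In a Murty partition, $S$ has a sixth vertex, since $G$ has more than eight vertices. In the proof of Lemma 20, this vertex and its mate lie in some $Q_{ij}$. The vertices $a$ and $b$ and the images of $q_i$ and $q_j$ in $G$ separate them from an edge at $t_k$. So $G$ is Pfaffian, by Theorem 19.

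In the proof of Theorem 12, a trisector would yield four vertices separating an edge of $Q_1$ from an edge of $Q_2$. So the double cover of $G$ is planar, and Statement 2 holds. □

## Further questions

The argument of Section 4 uses skew signings of the double cover. Symmetric signings arise from planar bricks with exactly two odd faces, which are the planar bricks with no conformal bisubdivision of $K_4$ (see [12, Theorem 1.12]). *Do all bricks without such a bisubdivision admit a construction like that of Theorem 10?*

A brick that is not solid needs odd set inequalities. *Is there a similar structure theorem for the bricks that need a bounded number of them?*
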